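# EXACT MULTICLASS TVERSKY DECODING BY SAFE SCREENING: A NOISE THRESHOLD FOR CONFIDENT PROBABILITY MAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multiclass segmentation gives each voxel one label and is scored by averaging an overlap measure over the classes. Masks decoded class by class can overlap, and the joint problem is usually handled heuristically. We determine, up to constant factors, how much noise makes it tractable on *confident* probability maps. In such maps, one plus the expected number of voxelwise errors of each class is at most a sufficiently small fraction $\delta$ of its volume.

Consider mean Dice or mean intersection over union with $d$ voxels, $C$ foreground classes and an unscored background. We give a safe-screening algorithm that returns a global optimizer on every confident map. If the intermediate probabilities carry independent noise of width at least a constant times $\delta^2$, it leaves $O(C)$ voxels unresolved in expectation, however large $d$ is. Suppose also that each class borders boundedly many others, or that bordering classes have comparable volumes. Then the expected cost is $O(Cd)$ for the plug-in criterion, and $O(Cd^2\log d)$ for the exact Bayes rule under conditionally independent labels.

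The order $\delta^2$ is optimal: with a smaller constant, both problems are NP-hard. Without noise, the best worst-case regret attainable in polynomial time is $\Theta(\delta^3)$, unless P = NP. For Tversky indices that penalize false negatives more heavily, these two orders become $\delta$ and $\delta^2$. For those that penalize false positives more heavily, classwise decoding is already jointly optimal.

## 1 INTRODUCTION

Most segmentation tasks involve several structures at once. A network estimates the probability of each class at each voxel, a decoder turns these estimates into labels, and the result is scored by mean Dice, mean intersection over union (IoU), or another mean Tversky index (TI).

With one foreground class, an optimal mask is a prefix of the probability ranking (Dai & Li, 2023). Anonymous (2027) shows that two closed-form thresholds can certify most of that mask before anything is sorted. These certificates concern a plug-in criterion. Their counterparts for the exact expected score are structural results without an efficient decoder. In addition, the multiclass experiment in that work decodes each class separately, so one voxel may be declared both organ and tumour.

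Requiring one label per voxel destroys the prefix structure. When a class takes a contested voxel, its competitor's threshold moves, which changes that competitor's decisions against further classes. We ask whether screening can stop this propagation and deliver an exact joint optimizer at a cost polynomial in both $d$ and $C$.

### 1.1 Literature Review

**Binary decoding.** Threshold rules for linear-fractional metrics are given by Lipton et al. (2014) and Koyejo et al. (2014). Ye et al. (2012) and Dai & Li (2023) optimize exact expected scores under conditional independence. Wang & Dai (2026) study relaxations of that assumption.

**Non-overlapping decoding.** Dai & Li (2023) and Wang & Dai (2025) identify the joint problem as a nonlinear assignment problem. The latter describe it as generally intractable and resolve overlaps greedily, without a guarantee of optimality. For Dice, one can enumerate the class volumes and solve a transportation problem for each choice, at cost $d^{O(C)}$. The efficient multiclass algorithms of Narasimhan et al. (2024) are globally optimal for convex or single-ratio losses, whereas a mean TI is a sum of ratios. General 0–1 sums of ratios are NP-hard to optimize (Prokopyev et al., 2005).

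**Safe screening.** Safe rules remove variables without changing the solution (El Ghaoui et al., 2010; Ndiaye et al., 2017), usually through convex duality. Our problem is nonconvex, and our test is a form of dead-end elimination (Desmet et al., 1992). The contribution is the way the test is organized and the bound on what survives it.

**Optimization under noise.** We use the bounded-density form (Beier & Vöcking, 2006) of smoothed analysis (Spielman & Teng, 2004). Gamarnik et al. (2014) show that sufficiently random local rewards permit near-optimal decisions in bounded-degree networks. Here all voxels of a class interact, so the degree grows with the resolution, and we require exact optimality.

### 1.2 Motivation and Contribution

The probability maps reported by Anonymous (2027) are close to zero or one at most voxels. We measure the remaining uncertainty of each class, relative to its volume, by a parameter $\delta$. All our results assume that $\delta$ is below a constant depending only on the metric.

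We make three contributions. First, we derive two-sided certificates that are safe for the joint problem, under both the plug-in and the exact expected criterion. Second, we show that under a little noise, repeated screening leaves so few voxels that enumeration finishes the problem. Third, we prove NP-hardness when the noise is smaller by a constant factor.

The table summarizes the results, with $\alpha$ and $\beta$ the penalties on false positives and false negatives. The noise thresholds refer to maps of bounded imbalance (Section 3), and the lower bounds are NP-hardness results.

| Metric | Noise threshold for efficient exact decoding | Best polynomial-time regret without noise |
|---|---|---|
| $\alpha>\beta$ | no noise needed | $0$ |
| $\alpha=\beta$ (Dice, IoU) | $\Theta(\delta^2)$ | $\Theta(\delta^3)$ |
| $\alpha<\beta$ | $\Theta(\delta)$ | $\Theta(\delta^2)$ |

## 2 JOINT TVERSKY-TYPE CRITERIA

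A *probability map* is an array $p_{jc}\ge0$, for $j\in[d]$ and $c\in[C]$, with $\sum_c p_{jc}\le1$. The remaining mass belongs to the background, which has label $0$. A *labeling* $\mathbf x\in\{0,\dots,C\}^d$ defines disjoint masks $S_c=\{j:x_j=c\}$.

Fix $\theta=(\alpha,\beta,\gamma_N,\gamma_D)$ with $\alpha,\beta>0$ and $0\le\gamma_N\le\gamma_D$. For $\mathbf y\in[0,1]^d$, let

$$\mathrm{TI}_\theta(\mathbf y,S)=\frac{\mathrm{TP}+\gamma_N}{\mathrm{TP}+\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}+\gamma_D},$$

where $\mathrm{TP}=\sum_{j\in S}y_j$, $\mathrm{FP}=\sum_{j\in S}(1-y_j)$, $\mathrm{FN}=\sum_{j\notin S}y_j$, and $0/0=0$. Dice has $\alpha=\beta=1/2$ and IoU has $\alpha=\beta=1$. We maximize

$$R(\mathbf x)=\frac1C\sum_{c=1}^C R_c(S_c)$$

under either of two criteria.

- The plug-in *expected linear-fractional* (ELF) criterion is $R_c(S)=\mathrm{TI}_\theta(\mathbf p_{\cdot c},S)$.
- The *samplewise* criterion is $R_c(S)=\mathbb E\,\mathrm{TI}_\theta(\mathbf Y,S)$ with independent $Y_j\sim\mathrm{Bernoulli}(p_{jc})$. Its maximizer is the Bayes rule when the true labels are conditionally independent across voxels.

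The *regret* of $\mathbf x$ is $\max R-R(\mathbf x)$. Costs count arithmetic operations and comparisons. The constants $\delta_0,K_1,K_2,\dots$, and those implicit in $O(\cdot)$, depend only on $\theta$.

**Assumption 1** (Confidence). *With $\mu_c=\sum_jp_{jc}$, every class satisfies*

$$1+\sum_j\min\{p_{jc},1-p_{jc}\}\le\delta\mu_c,$$

*where $\delta\le\delta_0$ and $\delta_0>0$ is a sufficiently small constant.*

The sum is the expected number of errors of the cutoff at $1/2$. Up to a constant factor in $\delta$, the assumption says that each class has volume at least $1/\delta$ and admits a mask with plug-in Dice at least $1-\delta$.

Define

$$p_H=\frac{\alpha}{\alpha+\beta},\qquad \kappa=\frac{\min\{p_H,1-p_H\}}2,\qquad H_c=\{j:p_{jc}>1-\kappa\},\qquad m_c=|H_c|.$$

We have $|p_{jc}-\mathbf 1_{H_c}(j)|\le\min\{p_{jc},1-p_{jc}\}/\kappa$. Taking $\delta_0\le\kappa/2$ therefore gives $m_c\ge\mu_c/2$ and

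$$1+\sum_j|p_{jc}-\mathbf 1_{H_c}(j)|\le\frac{2\delta m_c}{\kappa},\qquad \#\{j:\kappa/2\le p_{jc}\le1-\kappa\}\le N_c:=\frac{4\delta m_c}\kappa. \tag{1}$$

Each voxel has at most $q=\lfloor2/\kappa\rfloor$ entries that are at least $\kappa/2$.

## 3 SAFE SCREENING FOR JOINT DECODING

We begin with one class and drop its index. The *gain* of voxel $j$ is $g_j(S)=R(S\cup\{j\})-R(S\setminus\{j\})$. Given a set $H$ of size $m$, call a pair $(\mathbf p,S)$ with $\mathbf p\in[0,1]^d$ *$\eta$-close* if

$$1+\|\mathbf p-\mathbf 1_H\|_1+|S\triangle H|\le\eta m.$$

For class $c$ we always take $H=H_c$.

**Lemma 1** (Marginal gains). *There is a constant $\eta_0>0$ such that, under either criterion, every $\eta$-close pair with $\eta\le\eta_0$ satisfies $R(S)=1-O(\eta)$ and, for $i\ne j$,*

$$g_j(S)=\frac{(\alpha+\beta)(p_j-p_H)+O(\eta)}m,\qquad \frac{\partial g_j(S)}{\partial p_j}=\frac{\alpha+\beta+O(\eta)}m, \tag{2}$$

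$$g_j(S\cup\{i\})-g_j(S\setminus\{i\})=\frac{O(|p_i-p_H|+|p_j-p_H|+\eta)}{m^2},\qquad \frac{\partial g_j(S)}{\partial p_i}=\frac{O(1)}{m^2}. \tag{3}$$

**Proposition 1** (Joint two-sided certificates). *There is a constant $K_1$ for which the following holds under Assumption 1 and either criterion. Let the list $\mathcal L_j$ contain every class $c$ with $p_{jc}\ge p_H-K_1\delta$, together with the background if $\max_cp_{jc}\le p_H+K_1\delta$. Then every optimal labeling has $x_j\in\mathcal L_j$ for all $j$.*

We take $\delta_0$ so small that $K_1\delta_0<\kappa$. Every listed entry then exceeds $\kappa$, and every voxel of $H_c$ has the list $\{c\}$.

If $\alpha>\beta$, we also require $p_H-K_1\delta_0>1/2$. Proposition 1 with $C=1$ then places every classwise optimal mask inside $\{j:p_{jc}>1/2\}$, which gives the following.

**Corollary 1** (Heavier false-positive penalty). *Under Assumption 1 with $\alpha>\beta$, classwise optimal masks are disjoint and hence jointly optimal.*

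From now on $\alpha\le\beta$, and we put

$$\omega=\delta\quad\text{if }\alpha=\beta,\qquad\qquad \omega=1\quad\text{if }\alpha<\beta.$$

A voxel with a one-element list is *fixed* to that label. The other voxels are *open*. If an open voxel lists class $c$, it also lists the background or a second class. Hence $p_H-K_1\delta\le p_{jc}\le1-p_H+K_1\delta$, so

$$\kappa<p_{jc}<1-\kappa,\qquad |p_{jc}-p_H|=O(\omega). \tag{4}$$

For Dice and IoU, open entries thus lie within $O(\delta)$ of $1/2$. By (3), this weakens their interaction by a factor $\delta$, which explains the better orders in the table.

**Snapshots.** Let $F_c$ be the voxels currently fixed to $c$, and let $M_c$ be the open voxels that list $c$. Suppose $M_c\neq\emptyset$. To take a *snapshot* of class $c$, replace its entries on $M_c$ by the placeholder $p_H$. Define $G_c(t)$ as the gain of adding one voxel of $M_c$ to $F_c$ when that voxel's entry is reset to $t$. By symmetry, the choice of voxel is immaterial. The snapshot records

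$$G_c,\qquad \hat n_c=|M_c|,\qquad r_c=K_2\,\omega\,\hat n_c/m_c^2.$$

For the background, set $G_0\equiv0$ and $r_0=0$.

**Lemma 2** (Snapshot accuracy). *Under Assumption 1, for a suitable $K_2$, let $F_c$ and $M_c$ be the sets at the time of a snapshot. For $j\in M_c$ and $F_c\subseteq S\subseteq F_c\cup M_c$, the true gain in class $c$ satisfies $|g_j(S)-G_c(p_{jc})|\le r_c$. Moreover, $G_c'\ge(\alpha+\beta)/(2m_c)$ on $[0,1]$.*

To *test* an open voxel $j$, use the latest snapshots, and fix $j$ to $a\in\mathcal L_j$ if

$$G_a(p_{ja})-r_a>G_b(p_{jb})+r_b\qquad\text{for all }b\in\mathcal L_j\setminus\{a\}. \tag{5}$$

> **Algorithm 1: Joint decoding with safe screening**
>
> **Input:** a probability map, $\theta$ and $\delta$.
>
> 1. Form the lists of Proposition 1, and fix the voxels with one-element lists.
> 2. Take a snapshot of every class with $M_c\ne\emptyset$, and test every open voxel.
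> 3. While some class has $0<|M_c|\le\hat n_c/2$, take a new snapshot of it and test the voxels of $M_c$.
> 4. Join two remaining open voxels if they list a common foreground class. Solve each connected component by enumerating its listed labels.
>
> **Output:** the resulting labeling.

Voxels are tested in index order, and classes are processed in the order in which they become eligible.

**Theorem 1** (Exactness and worst-case regret). *Under Assumption 1 with $\alpha\le\beta$, Algorithm 1 returns a global maximizer of $R$. Steps 1–3 cost $O(Cd)$ for the ELF criterion and $O(Cd^2\log d)$ for the samplewise criterion. Within the same cost, giving each initially open voxel the listed label that maximizes $G_a(p_{ja})$ in the first snapshots yields regret $O(\delta^2\omega)$.*

**Computational cost.** Only Step 4 can be expensive. We bound its cost under the following model of the input. The algorithm itself adds no noise.

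**Assumption 2** (Noise of width $\sigma$). *There are fixed sets $J_c\subseteq[d]$ such that the entries $p_{jc}$ with $j\in J_c$ are independent, lie in $[\kappa/2,1-\kappa]$, and have densities at most $1/\sigma$. All other entries are constants outside $[\kappa,1-\kappa]$. Almost surely, the array is a probability map satisfying Assumption 1.*

For example, take any map that satisfies Assumption 1 with $\delta/2$. From each of its entries in $[\kappa,1-\kappa]$, subtract an independent $\mathrm{Unif}(0,\sigma)$ variable, where $\sigma\le\kappa/2$.

Under Assumption 2, $m_c$ is deterministic and $|J_c|\le N_c$. Say that two classes *border* each other if their sets $J_c$ intersect. Define

$$\varepsilon=\frac{\delta\omega}\sigma,\qquad \Lambda=\max\Big\{1,\ \max_c\sum_{c'}\frac{|J_c\cap J_{c'}|}{N_{c'}}\Big\}.$$

The *imbalance* $\Lambda$ is at most one plus the largest number of other classes bordering a class. It is also at most $q$ times the largest ratio $m_c/m_{c'}$ between equal or bordering classes.

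**Theorem 2** (Exact joint decoding above the threshold). *There is a constant $K_3$ for which the following holds under Assumption 2 with $\alpha\le\beta$.*

*(i) If $\sigma\ge K_3\delta\omega$, the expected number of open voxels after Step 3 is $O(\varepsilon C)$. The expected cost of Algorithm 1 is $O(Cd+e^{O(\varepsilon C)})$ for the ELF criterion and $O(Cd^2\log d+d^2e^{O(\varepsilon C)})$ for the samplewise criterion.*

*(ii) If $\sigma\ge K_3\Lambda\delta\omega$, these expected costs are $O(Cd)$ and $O(Cd^2\log d)$, respectively.*

A voxel survives only if it lies near a final decision boundary. The difficulty is that these boundaries depend on all the noise, and there may be as many boundaries as surviving voxels. The placeholders remove this dependence: an open voxel's listed entries affect nothing else until that voxel is fixed. Conditionally on all other entries, the survival conditions of any prescribed set of voxels are therefore independent.

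To state the resulting bound, let $\mathcal C(j)=\{c:j\in J_c\}$. An *ownership map* on $A\subseteq[d]$ chooses $o(j)\in\mathcal C(j)$ for each $j\in A$. With $k_c=|o^{-1}(c)|$, put

$$W(A)=\sum_o\prod_c k_c!\,N_c^{-k_c},\qquad W(\emptyset)=1.$$

**Lemma 3** (Survival). *Under Assumption 2 with $\alpha\le\beta$, the probability that $A$ is a union of components in Step 4 is at most $(K_4\varepsilon)^{|A|}W(A)$.*

Call a nonempty set $A$ *linked* if it is connected when $i$ and $j$ are joined whenever $\mathcal C(i)\cap\mathcal C(j)\neq\emptyset$. By (4), every component in Step 4 is linked.

**Lemma 4** (Counting). *Under Assumption 2, for $0\le t\le1/2$,*

$$\sum_At^{|A|}W(A)\le e^{2tC},\qquad\qquad \sum_{A\text{ linked}}(K_5\Lambda)^{-|A|}W(A)\le C.$$

## 4 HARDNESS BELOW THE THRESHOLD

The next result shows that the orders in Theorems 1 and 2 cannot be improved.

**Theorem 3** (Robust hardness). *Let $\alpha\le\beta$. There is a constant $K_6$ such that, for every fixed $\delta\le\delta_0$ and either criterion, it is NP-hard to find a labeling with regret at most $\delta^2\omega/K_6$ on maps satisfying Assumption 1. The reduction remains correct if the entries in $[\kappa,1-\kappa]$ are first lowered by arbitrary amounts of at most $\delta\omega/K_6$.*

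In the reduction, all $m_c$ are equal and every class borders four others. Subtracting uniform noise of width $\sigma\le\delta\omega/K_6$ produces inputs that satisfy Assumption 2 with $\Lambda\le5$. An optimal labeling for *any* realization then solves the original NP-hard instance. For $\sigma\ge5K_3\delta\omega$, Theorem 2 solves all such input distributions efficiently. The threshold therefore has order $\delta\omega$.

The reduction uses a pair of classes that has two equally good configurations. In each, one class takes a few high-probability voxels and the other takes more low-probability voxels. Neighbouring pairs gain from opposite configurations, which encodes a maximum cut.

## 5 DISCUSSION

On confident maps of bounded imbalance, joint Dice and IoU decoding is hard only when the contested probabilities are arranged to a precision of order $\delta^2$. Noise at that scale makes even the exact Bayes rule computable in expected polynomial time, for any number of classes. The bound on the expected number of voxels passed to the backend does not depend on the resolution.

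The results have several limits. Every scored class must be confident, which excludes absent or highly uncertain classes, and the background must be unscored. Without a bound on the imbalance, our cost bound has an additive term exponential in $\varepsilon C$, and we do not know whether this is necessary. The threshold is located only up to constants, which we have not optimized. We report no experiments and do not claim that existing networks meet those constants.

## A TECHNICAL PROOFS

We decrease $\delta_0$ finitely many times below.

### A.1 Proof of Lemma 1

For $\mathbf v\in\mathbb R^3$, let $L(\mathbf v)=v_1+\alpha v_2+\beta v_3$ and $T(\mathbf v)=v_1/L(\mathbf v)$. For $\mathbf z,\mathbf y\in[0,1]^d$, let

$$\mathbf v(\mathbf z,\mathbf y)=\Big(\gamma_N,0,\frac{\gamma_D-\gamma_N}\beta\Big)+\sum_l\big(z_ly_l,\ z_l(1-y_l),\ (1-z_l)y_l\big),\qquad \Phi=T\circ\mathbf v.$$

Both criteria equal $\mathbb E\,\Phi(\mathbf 1_S,\mathbf Y)$, where the $Y_l$ are independent with means $p_l$. They are constants for the ELF criterion and Bernoulli variables otherwise.

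With $\mathbf u(y)=(y,1-y,-y)$ and $\mathbf w(z)=(z,-z,1-z)$, we have

$$\begin{aligned}
\partial_{z_j}\Phi&=DT[\mathbf u(y_j)], &\qquad \partial_{y_j}\partial_{z_j}\Phi&=DT[(1,-1,-1)]+D^2T[\mathbf w(z_j),\mathbf u(y_j)],\\
\partial_{z_i}\partial_{z_j}\Phi&=D^2T[\mathbf u(y_i),\mathbf u(y_j)], & \partial_{y_i}\partial_{z_j}\Phi&=D^2T[\mathbf w(z_i),\mathbf u(y_j)].
\end{aligned} \tag{6}$$

Adding voxel $l$ corresponds to integrating $\partial_{z_l}$ over $[0,1]$. Differentiating in $p_l$ corresponds to $\partial_{y_l}$ in the ELF case, and to its integral over $[0,1]$ in the Bernoulli case. Wherever $\Phi$ is smooth, the four quantities in (2) and (3) are thus averages of the four expressions in (6).

Let $Z=\sum_{l\ne i,j}|Y_l-\mathbf 1_H(l)|$, so that $\mathbb EZ\le\eta m$, and let $\mathbf v^\circ=(m,0,0)$. Recall that $1\le\eta m$. Whatever values $z_i,z_j,y_i,y_j$ take,

$$\|\mathbf v-\mathbf v^\circ\|_1\le2Z+O(\eta m).$$

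For small $\eta_0$,

$$\mathbb P(Z>m/8)\le e^{-m/8}\,\mathbb Ee^Z\le e^{-m/8+(e-1)\eta m}\le e^{-m/16}=O(\eta/m^2).$$

This event is possible only in the Bernoulli case. There each of the four quantities is the expectation of a signed sum of at most four scores in $[0,1]$, so the event contributes $O(\eta/m^2)$.

When $Z\le m/8$, the vector $\mathbf v$ lies in the convex set $\{\mathbf v\ge0:\|\mathbf v-\mathbf v^\circ\|_1\le m/2\}$. On this set $D^kT=O(m^{-k})$ for $k\le3$. Hence, for $k\le2$, replacing $D^kT(\mathbf v)$ by $D^kT(\mathbf v^\circ)$ causes an error $O((Z+\eta m)m^{-k-1})$, whose expectation is $O(\eta m^{-k})$.

Finally, $T(\mathbf v^\circ)=1$ and $DT(\mathbf v^\circ)=(0,-\alpha,-\beta)/m$, so

$$DT(\mathbf v^\circ)[\mathbf u(y)]=(\alpha+\beta)(y-p_H)/m.$$

Differentiating $TL=v_1$ twice gives, at $\mathbf v^\circ$,

$$D^2T[\mathbf u,\mathbf u']=-\big\{DT[\mathbf u]\,L(\mathbf u')+DT[\mathbf u']\,L(\mathbf u)\big\}/m.$$

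These expressions are affine in each of $y_i$ and $y_j$. Since $Y_i$, $Y_j$ and $Z$ are independent, taking expectations replaces $Y_i,Y_j$ by $p_i,p_j$. All the claims follow. □

### A.2 Proof of Proposition 1

Let $S_1,\dots,S_C$ be optimal, and put

$$S_c'=H_c\cup\{j\in S_c:p_{jc}\ge\kappa\}.$$

These sets are disjoint, because all other entries of a voxel in $H_c$ are below $\kappa$. By (1), each pair $(\mathbf p_{\cdot c},S'_c)$ is $O(\delta)$-close. We claim that $R_c(S_c')>R_c(S_c)$ whenever $S_c'\ne S_c$. Fix a constant $\eta\le\min\{\eta_0,1\}$ for which the first $O(\eta)$ term in (2) is smaller than $(\alpha+\beta)\kappa$ in absolute value.

Suppose first that $|S_c\triangle S_c'|\le\eta m_c/2$. Pass from $S_c$ to $S'_c$ one voxel at a time. For small $\delta_0$, every intermediate pair is $\eta$-close. Each step adds an entry above $p_H+\kappa$ or removes one below $p_H-\kappa$, so it strictly increases the score by (2).

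Otherwise $|S_c\triangle H_c|\ge|S_c\triangle S'_c|>\eta m_c/2$. By (1) and Markov's inequality, $\|\mathbf Y-\mathbf 1_{H_c}\|_1\le\eta m_c/4$ with probability at least $1/2$. On that event, $S_c$ has $\mathrm{FP}+\mathrm{FN}\ge\eta m_c/4$ and $\mathrm{TP}\le2m_c$. Thus $1-R_c(S_c)$ is at least a positive constant, while $1-R_c(S_c')=O(\delta)$. This proves the claim.

Optimality now forces $S_c=S_c'$ for every $c$, so (2) applies with $\eta=O(\delta)$. For a suitable $K_1$, the gain of $j$ in class $c$ has the sign of $p_{jc}-p_H$ whenever $|p_{jc}-p_H|>K_1\delta$. If $x_j=c$ and $p_{jc}<p_H-K_1\delta$, moving $j$ to the background improves $R$. If $x_j=0$ and $p_{jc}>p_H+K_1\delta$, moving $j$ to $c$ improves $R$. Both are impossible at an optimum. □

### A.3 Proof of Lemma 2

We have $H_c\subseteq F_c$, and (1) gives $|(F_c\cup M_c)\setminus H_c|\le N_c$. Every mask between $F_c$ and $F_c\cup M_c$ therefore gives an $O(\delta)$-close pair, even if the entries on $M_c$ are changed arbitrarily within $[0,1]$. The bound on $G_c'$ follows from (2).

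To pass from $g_j(S)$ to $G_c(p_{jc})$, first remove the voxels of $(S\cap M_c)\setminus\{j\}$ one at a time. Then move the entries on $M_c\setminus\{j\}$ to $p_H$ one at a time. There are at most $2\hat n_c$ steps. By (3), (4) and $\delta\le\omega$, each changes the gain by $O(\omega/m_c^2)$. □

### A.4 Proof of Theorem 1

*Exactness.* We show by induction that every optimal labeling agrees with all fixed labels. Proposition 1 covers Step 1. By the induction hypothesis, Lemma 2 applies to the optimal masks for every snapshot taken so far.

Suppose that (5) fixes $j$ to $a$, while an optimal labeling has $x_j=b\ne a$. Then $b\in\mathcal L_j$. Moving $j$ from $b$ to $a$ increases $\sum_cR_c$ by at least $G_a(p_{ja})-r_a-G_b(p_{jb})-r_b>0$, a contradiction. Distinct components in Step 4 involve disjoint sets of classes, so they can be optimized separately.

*Cost.* Step 1 costs $O(Cd)$. The snapshot sizes of each class at least halve, so a class has at most $1+\log_2d$ snapshots, and there are at most $2qd$ tests in total.

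For the ELF criterion, $G_c$ is determined by three running sums. Updates, snapshots and tests then cost $O(1)$ each. For the samplewise criterion, $G_c$ is affine and is determined by four evaluations of $R_c$. Each evaluation costs $O(d^2)$: compute the independent Poisson-binomial laws of TP and FN by dynamic programming, and sum over their values.

*Regret.* Use the first snapshots, and let $\mathbf x$ be any labeling that respects the lists. Adding its open voxels one at a time, Lemma 2 gives

$$\Big|\sum_cR_c(S_c)-\sum_cR_c(F_c)-\sum_{j\text{ open}}G_{x_j}(p_{jx_j})\Big|\le\sum_c\hat n_cr_c\le K_2\omega\sum_c\frac{N_c^2}{m_c^2}=O(C\delta^2\omega).$$

The stated labeling maximizes the sum over open voxels. Comparing it with an optimal labeling and dividing by $C$ proves the bound. □

### A.5 Proof of Lemma 3

By (4), the list of an open voxel is contained in $\mathcal C(j)\cup\{0\}$. Fix such a list $\ell_j$, of size at least two, for each $j\in A$. There are at most $2^{(q+1)|A|}$ choices. Let $\mathcal E$ be the event that these are the true lists and that $A$ is a union of final components. Put $n_c=\#\{j\in A:c\in\ell_j\}$.

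Call the entries $p_{jc}$ with $j\in A$ and $c\in\ell_j\setminus\{0\}$ *hidden*, and condition on all other entries. Consider a mock run of Steps 1–3 that gives the voxels of $A$ the lists $\ell_j$, keeps them open, and skips their tests. This run never reads a hidden entry, because snapshots use placeholders and $m_c$ is deterministic. Its final snapshots are therefore determined by the conditioning.

A failed test changes nothing, so on $\mathcal E$ the real and mock runs coincide step by step. We may assume that $\mathcal E$ is possible under the conditioning. The final mock snapshots then satisfy the slope bound of Lemma 2. They also satisfy $\hat n_c<2n_c$ whenever $n_c>0$, because Step 3 has stopped and $A$ contains every open voxel that lists $c$.

On $\mathcal E$, each $j\in A$ fails (5) against these final snapshots, since it was tested after every snapshot of a class on its list. With the snapshots fixed, these failures depend on disjoint sets of hidden entries. They are therefore independent.

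If $j$ fails, consider a label maximizing $G_a(p_{ja})$ and a label that blocks it in (5). This gives distinct $a,b\in\ell_j$ with

$$|G_a(p_{ja})-G_b(p_{jb})|\le r_a+r_b.$$

Rename the labels so that $r_a\ge r_b$, which forces $a\neq0$. Given the other entries, Lemma 2 confines $p_{ja}$ to an interval of length at most $8r_am_a/(\alpha+\beta)=O(\omega n_a/m_a)$. This has probability $O(\omega n_a/(\sigma m_a))=O(\varepsilon n_a/N_a)$.

Summing over pairs of labels and multiplying over $j$, we obtain, for a constant $K$,

$$\mathbb P(\mathcal E)\le\prod_{j\in A}\Big(K\varepsilon\sum_{c\in\ell_j\setminus\{0\}}\frac{n_c}{N_c}\Big)\le(K\varepsilon)^{|A|}\sum_o\prod_c\Big(\frac{n_c}{N_c}\Big)^{k_c}.$$

Since $n^k\le k!\,e^n$ and $\sum_cn_c\le q|A|$, this is at most $(Ke^q\varepsilon)^{|A|}W(A)$. Summing over the lists completes the proof. □

### A.6 Proof of Lemma 4

A pair $(A,o)$ is determined by the sets $o^{-1}(c)\subseteq J_c$. Since $\binom{|J_c|}k k!\le N_c^k$, the first sum is at most $(1-t)^{-C}\le e^{2tC}$.

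For the second sum, we adapt the classical method of counting lattice animals by comparison with a percolation model (Kesten, 1982). Let $\rho=1/(4\Lambda)$. In an auxiliary experiment, each class $c$ independently performs a sequence of trials. In each trial it picks each $j\in J_c$ with probability $\rho/N_c$, and it stops with the remaining probability, which is at least $1-\rho\ge3/4$.

Fix a class $c_0$. Let $A$ be linked, with $c_0\in\mathcal C(A):=\bigcup_{j\in A}\mathcal C(j)$, and let $o$ be an ownership map. Let $\mathcal B(A,o)$ be the event that:

1. each $c\in\mathcal C(A)$ picks the voxels of $o^{-1}(c)$ once each, in any order, and then stops;
2. no class outside $\mathcal C(A)$ picks a voxel of $\bigcup_{c\in\mathcal C(A)}J_c$.

On this event, $A$ is the maximal linked set of picked voxels that meets $J_{c_0}$, and $o(j)$ is the unique class that picked $j$. The events $\mathcal B(A,o)$ are therefore disjoint.

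Since $|\mathcal C(A)|\le q|A|$, the first condition has probability at least

$$(3/4)^{q|A|}\,\rho^{|A|}\prod_ck_c!\,N_c^{-k_c}.$$

Let $u_{c'}\le1/4$ be the probability that an outside class $c'$ violates the second condition. That class performs at most $4/3$ trials in expectation, so

$$\sum_{c'}u_{c'}\le\frac{4\rho}3\sum_{c\in\mathcal C(A)}\sum_{c'}\frac{|J_c\cap J_{c'}|}{N_{c'}}\le\frac{q|A|}3.$$

The second condition is independent of the first and has probability $\prod_{c'}(1-u_{c'})\ge e^{-q|A|}$. With $K_5=4(4e/3)^q$, it follows that

$$\mathbb P\big(\mathcal B(A,o)\big)\ge(K_5\Lambda)^{-|A|}\prod_ck_c!\,N_c^{-k_c}.$$

For fixed $c_0$, these probabilities sum to at most one. Summing over $c_0$ proves the claim. □

### A.7 Proof of Theorem 2

Let $z=2(q+1)$. Under the ELF criterion, enumerating a component $A$ costs $O(|A|(q+1)^{|A|})=O(z^{|A|})$. Under the samplewise criterion, it costs $O(d^2z^{|A|})$. Take $K_3=zK_4K_5$.

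(i) Let $M$ be the final open set. We have $zK_4\varepsilon\le1/2$, so Lemmas 3 and 4 give

$$\mathbb Ez^{|M|}\le\sum_A(zK_4\varepsilon)^{|A|}W(A)\le e^{2zK_4\varepsilon C}.$$

Jensen's inequality yields $\mathbb E|M|=O(\varepsilon C)$. The sum of $z^{|A|}$ over the components is at most $z^{|M|}$, which bounds the cost of Step 4.

(ii) Now $zK_4\varepsilon\le1/(K_5\Lambda)$, and hence

$$\mathbb E\sum_{\text{components }A}z^{|A|}\le\sum_{A\text{ linked}}(zK_4\varepsilon)^{|A|}W(A)\le C.$$

In both cases, Theorem 1 bounds the cost of Steps 1–3. □

### A.8 Proof of Theorem 3

We use the following consequence of Berman & Karpinski (1999). There is an absolute constant $\zeta>0$ such that it is NP-hard to estimate the maximum cut size $\mathrm{mc}$ of a 3-regular graph $(V,E)$ within $\zeta|V|$.

Fix a rational $0<\lambda\le\min\{1/6,\zeta/10\}$. Choose integers $m,n$ with $\lambda n\in\mathbb Z$ and $\nu:=n/m\in[\delta/16,\delta/8]$, where $m$ is large in terms of $\delta$ and $\theta$. If $\alpha=\beta$, put $\pi=\nu/8$. If $\alpha<\beta$, let $\pi\le(1/2-p_H)/8$ be a small positive constant, chosen below. In both cases $\pi=\Theta(\omega)$. The implicit constants in (7)–(10) do not depend on $\lambda$ or $\pi$.

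*Construction.* Create two classes $u^+$ and $u^-$ for each $u\in V$, so that $C=2|V|$. Give every class $m$ private voxels with entry one. A *bundle* of capacity $k$ and price $a$ between two classes consists of $2kn$ voxels. Each has entry $t+a\pi$ for both classes and zero for all others. Add the following bundles:

- between $u^+$ and $u^-$, one with $(k,a)=(2,1)$ and one with $(k,a)=(1,4)$;
- for every edge $uw$, one with $(k,a)=(\lambda,1)$ between $u^+$ and $w^+$, and another between $u^-$ and $w^-$.

Every class has $N=(6+6\lambda)n\le7n$ bundle voxels, with the same total probability $P=Nt+(12+6\lambda)\pi n$. Let

$$B=m+N/2+(\beta/\alpha)(m+P).$$

The map $t\mapsto(m+P/2)/B$ is continuous on $[0,1]$ with values $p_H+O(\nu)$. Choose $t$ to be a fixed point.

If $\alpha=\beta$, then $1/2-t=N/(4B)\ge\nu/2=4\pi$, because $B\le3m$. If $\alpha<\beta$, then $t+4\pi\le1/2$ for small $\delta_0$. Thus the bundle entries lie in $[\kappa,1/2]$, and the array is a probability map. Since $1+N/2\le\delta m$, Assumption 1 holds, even after the bundle entries are lowered.

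*Reduction to a quadratic form.* Consider first the unperturbed map and the ELF criterion with $\gamma_N=\gamma_D=0$. Then $R_c=\varphi(h_c)$, where

$$h_c=\frac{\sum_{j\in S_c}p_{jc}}{|S_c|+(\beta/\alpha)\mu_c},\qquad \varphi(h)=\frac h{\alpha+(1-\alpha-\beta)h}.$$

The function $\varphi$ is smooth with positive derivative near $p_H$.

By Proposition 1, an optimal labeling gives every private voxel to its class. It gives every bundle voxel to one of its two classes or to the background. If class $c$ receives $(k+f)n$ voxels of a bundle, call $f\in[-k,k]$ the *flow* into $c$. Let $X_c=\sum f$ and $U_c=\sum af$, with sums over the bundles at $c$. The choice of $t$ gives

$$h_c=t+\frac{\pi nU_c}{B+nX_c}=t+O(\pi\nu). \tag{7}$$

Every bundle entry is at least $t+\pi>h_c$, so adding such a voxel to one of its classes increases $h_c$. An optimal labeling therefore leaves no bundle voxel in the background.

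For labelings of this form, the two flows of each bundle are opposite, and hence $\sum_cU_c=0$. Expanding (7) and $\varphi$ yields

$$\sum_cR_c=C\varphi(t)+\Gamma\big\{Q+O(C(\pi+\nu))\big\},\qquad Q=-\sum_cX_cU_c, \tag{8}$$

where $\Gamma=\varphi'(t)\pi n^2/B^2=\Theta(\pi\nu^2)$.

*The maximum of $Q$.* Let $e_u\in[-2,2]$ and $f_u\in[-1,1]$ be the flows into $u^+$ through the two bundles it shares with $u^-$. Let $I_u^\pm\in[-3\lambda,3\lambda]$ be the total flow into $u^\pm$ through edge bundles. With $y_u=2e_u+5f_u$, direct expansion gives

$$Q=\sum_{u\in V}\Big\{\frac{9f_u^2-y_u^2}2-(I_u^+-I_u^-)y_u-(I_u^+)^2-(I_u^-)^2\Big\}.$$

We claim that

$$(9f_u^2-y_u^2)/2\le4-(|y_u|-1)_+.$$

For $|y_u|\ge1$, this follows from $|f_u|\le1$. For $|y_u|\le1$, use $|f_u|\le(|y_u|+4)/5$. The function $\{9(y+4)^2/25-y^2\}/2$ increases on $[0,1]$ and equals $4$ at $y=1$, which proves the claim.

Next, the edge terms satisfy

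$$\Big|\sum_u(I^+_u-I^-_u)y_u\Big|\le2\lambda\sum_{uw\in E}|y_u-y_w|\le4\lambda\,\mathrm{mc}+6\lambda\sum_u(|y_u|-1)_+.$$

The last inequality follows by clipping each $y_u$ to $[-1,1]$, since a convex function on a cube attains its maximum at a corner. As $6\lambda\le1$, we conclude that $Q\le4|V|+4\lambda\,\mathrm{mc}$.

Conversely, take $(e_u,f_u)=\pm(2,-1)$ according to a maximum cut, so that $y_u=\mp1$. Saturate the bundles of the cut edges in the favourable direction, and give the other edge bundles zero flow. All voxel counts are integers, and $Q\ge4|V|+4\lambda\,\mathrm{mc}-18\lambda^2|V|$.

By (8), an estimate of $\max R$ within $\Delta$ therefore gives an estimate of $\mathrm{mc}$ within

$$\Big\{\frac{9\lambda}2+O\Big(\frac{\pi+\nu+\Delta/\Gamma}{\lambda}\Big)\Big\}|V|. \tag{9}$$

Choose $\delta_0$, and $\pi$ when $\alpha<\beta$, sufficiently small. Then (9) is at most $\zeta|V|$ for some $\Delta=\Theta(\delta^2\omega)$.

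*Perturbations and the other criteria.* Use $T$ and $L$ from Section A.1, with $T(\mathbf 0)=0$. For $\mathbf v,\mathbf v'\ge0$ with $\mathbf v'\ne\mathbf 0$,

$$|T(\mathbf v')-T(\mathbf v)|=\frac{|v_1'-v_1-T(\mathbf v)L(\mathbf v'-\mathbf v)|}{L(\mathbf v')}=O\Big(\frac{\|\mathbf v'-\mathbf v\|_1}{\|\mathbf v'\|_1}\Big).$$

For any mask, take $\mathbf v'$ to be its unperturbed, unsmoothed vector of expected counts. Then $\|\mathbf v'\|_1\ge\mu_c\ge m$. Lowering the bundle entries by at most $\sigma$ moves this vector by $O(n\sigma)$. Smoothing moves it by $O(1)$. Replacing the expected counts by Bernoulli counts moves it by $O(\sqrt m)$ in expectation. Uniformly over labelings, these changes alter $R$ by

$$O(\nu\sigma+m^{-1/2}). \tag{10}$$

Choose $K_6$ and then $m$ so large that $\delta^2\omega/K_6\le\Delta/4$ and that (10) is at most $\Delta/4$ for $\sigma\le2\delta\omega/K_6$. The factor two leaves room to round the two bundle entries down to rationals. A labeling with regret at most $\delta^2\omega/K_6$, for the perturbed map and either criterion, then has regret at most $3\Delta/4$ for the unperturbed, unsmoothed ELF criterion. Evaluating that criterion to accuracy $\Delta/4$ estimates $\mathrm{mc}$ within $\zeta|V|$.

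None of $m,n,t,\pi,\lambda$ depends on the graph, so the reduction takes polynomial time. □
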